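\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\htr}{\boldsymbol{\hat\tau_r}}
\newcommand{\hto}{\boldsymbol{\hat\tau_o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gain}{\operatorname{Gain}}
\newcommand{\data}{\text{data}}

\title{How Much Can Observational Data Safely Improve an Experiment?\\ Exact Limits in the Randomization Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\section{Introduction}

Randomized trials are rarely large enough to estimate treatment effects precisely in each of many subgroups. Observational databases are large enough, but they may be confounded to an unknown degree. One would like an estimator that benefits from the observational data when they are accurate and does no worse than the trial when they are not.

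\citet{rbob} pursued this goal by shrinking the trial's stratum estimates toward their observational counterparts. They proved that the result dominates the trial if the trial estimates are normal with known variances and no stratum carries more than a quarter of the risk. Their causal framework, however, treats potential outcomes as fixed. In that framework the variances are not identified, since they depend on how each unit's two potential outcomes are paired. The authors note that the usual variance estimate can therefore cause too much shrinkage, and they suggest trying several correlations. This leaves open how much can be gained by any method whose safety rests on randomization alone.

We determine that amount. It is the value of an optimal transport problem, and it depends on the shape of the outcome distribution. Consider a balanced trial with many strata, a constant effect within each stratum, and an observational study that happens to be perfectly accurate. If the outcome distribution is symmetric, no safe estimator improves on the trial. If the outcome is binary with event rate $\pi\le1/2$ in both arms, the best safe estimator multiplies the trial's risk by $\{\pi/(1-\pi)\}^2$. At a ten percent event rate it removes almost 99 percent of the risk.

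The paper has three main parts. The first replaces the unbiased risk estimate by a conservative one that is valid for every finite population. The resulting estimator has no larger \emph{loss} than the trial, except with a probability that is exponentially small in the number of strata. This requires only bounded outcomes and two units per arm in each stratum. The second part finds the largest gain available to any safe estimator and shows that ours attains it. We do so for accurate observational data, for confounded data, and for general within-stratum designs. The third part treats a fixed number of large strata. There, safe improvement is possible if and only if at least three strata satisfy an asymmetry condition.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setup} fixes notation. Section \ref{sec:est} constructs the estimators, proves their optimality, and gives the three-stratum criterion. Section \ref{sec:sens} introduces confounding, Section \ref{sec:ex} works through examples, and Section \ref{sec:conc} describes what remains open. Two longer proofs are deferred to the Appendix.

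\section{Related Literature}\label{sec:lit}

Shrinkage of an unbiased estimator toward a biased one was studied by \citet{gs91} and \citet{gs05}, and applied to stratified causal effects by \citet{rbob}. Recent work extends the dominance result to coarsened external estimates, again under normal errors \citep{ydm}. \citet{fathi} relax normality in Stein estimation. For a single effect, \citet{czy} and \citet{oberst} describe the limits of adapting to an unknown bias. In all of these analyses the noise variance is known or identified. We know of no earlier guarantee or lower bound for data fusion that accounts for the unidentified variance of a randomized experiment.

Finite populations are known to resist Stein's phenomenon. \citet{joshi} proved that sample means from several finite populations are jointly admissible, and \citet{gutmann} ruled out the phenomenon on finite sample spaces. Proposition \ref{prop:exact} below is an elementary result of the same kind. Such results do not say whether the obstruction is negligible or substantial. We find that both cases occur.

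Sharp bounds on the variance of a difference in means are due to \citet{robins} for binary outcomes and to \citet{agl} in general. Inference uses the upper bound, whereas shrinkage needs the lower one. From \citet{jls} we take the idea that feasible dual variables of a transport problem give valid causal bounds even when they come from a wrong model. The idea of leaving a default estimator only when the data certify a smaller loss appears in \citet{trippe}. Our criterion, average risk under a working model subject to a constraint on risk everywhere, follows \citet{hl}. Its value involves conditional means of couplings, as in the weak transport costs of \citet{gozlan}.

\section{Notation, Assumptions, and Set-Up}\label{sec:setup}

\subsection{Setup}

The trial has $K$ strata. Stratum $k$ contains $n_k$ units with fixed potential outcomes $Y_i(1),Y_i(0)\in[0,1]$. We write $y$ for the table of all potential outcomes and $\tau_k$ for the average of $Y_i(1)-Y_i(0)$ in stratum $k$. The data are the treatment indicators $W_i$ and the outcomes $Y_i=Y_i(W_i)$. The difference in means is $\hat\tau_{rk}$, and its error is $Z_k=\hat\tau_{rk}-\tau_k$.

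\begin{assumption}[Randomization]
Independently across strata, a simple random sample of $n_kp_k$ units is treated. Each arm of each stratum has at least two units, and $\eta\le p_k\le1-\eta$ for a fixed $\eta>0$. We put $q_k=1-p_k$.
\end{assumption}

The observational data are independent of the trial's assignment, and we condition on them throughout. They supply, for each stratum, distributions $F_{kt}$ and $F_{kc}$ on $[0,1]$ for the treated and control outcomes. These might be fitted with inverse probability weights. Their means are $\mu_{kt}$ and $\mu_{kc}$, and the observational estimate is $\hat\tau_{ok}=\mu_{kt}-\mu_{kc}$. Our safety guarantees assume no relation between these distributions and the table $y$.

\subsection{Loss Function and Safety}

Given positive weights $d_k$, the loss of an estimator $\bs\delta$ is $|\bs\delta-\bs\tau|_d^2=\sum_kd_k(\delta_k-\tau_k)^2$. Its risk $R(\bs\delta,y)$ is the expected loss over the random assignment. Define
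\[
s=\sum_k\frac{d_k}{n_k},\qquad K_*=\frac{s}{\max_k d_k/n_k}.
\]
The trial's risk is at most a constant times $s$. The effective number of strata $K_*$ equals $K$ when the weights are proportional to the stratum sizes.

\begin{definition}
An estimator is \emph{$\Delta$-safe} if $R(\bs\delta,y)\le R(\htr,y)+\Delta s$ for every table $y$. A sequence of estimators is \emph{safe} if this holds with $\Delta\to0$.
\end{definition}

Some tolerance is necessary.

\begin{proposition}\label{prop:exact}
If every $p_k=1/2$ and $\bs\delta$ is $\Delta$-safe, then $|\bs\delta-\htr|_d^2\le2^{n_1+\dots+n_K}\Delta s$ for every dataset. In particular, $\htr$ is the only $0$-safe estimator.
\end{proposition}
\begin{proof}
Complete the dataset to a table with $Y_i(1)+Y_i(0)=1$ for all $i$. For this table $\htr=\bs\tau$ under every assignment, so the risk of $\bs\delta$ is at most $\Delta s$. The given assignment has probability at least $2^{-(n_1+\dots+n_K)}$.
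\end{proof}

With strata of bounded size, a tolerance that is exponentially small in $K$ is thus the best that a useful estimator can have.

\subsection{Estimator Distributions}

We suppress $k$ when discussing one stratum. Let $H$ be the Hilbert space of pairs $a=(a_t,a_c)$ of square integrable functions with mean zero under $F_t$ and $F_c$ respectively, with
\[
\ip a{a'}=p\int a_ta_t'\,dF_t+q\int a_ca_c'\,dF_c .
\]
When we call $a$ bounded, we mean that versions bounded on all of $[0,1]$ have been chosen. Each $a$ defines a statistic
\[
\bar a=\frac1n\sum_i\{W_ia_t(Y_i)+(1-W_i)a_c(Y_i)\}.
\]
The pair $x$ given by $x_t(u)=(u-\mu_t)/p$ and $x_c(u)=-(u-\mu_c)/q$ yields $\bar x=\hat\tau_r-\hat\tau_o$.

In formulas involving both potential outcomes, a function with subscript $t$ is evaluated at $Y(1)$ and one with subscript $c$ at $Y(0)$. Put $b=x_t-x_c$. Let $S$ denote covariance across the $n$ units, with divisor $n-1$. For a fixed table,
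\begin{equation}\label{eq:cov}
\bar a-E_y\bar a=\frac1n\sum_i(W_i-p)(a_t-a_c)_i,\qquad Z=\frac1n\sum_i(W_i-p)b_i,
\end{equation}
and hence $\Cov_y(\bar a,Z)=(pq/n)\,S(a_t-a_c,b)$.

To measure benefit, we average over tables that agree with the observational study. For a coupling $\Pi$ of $F_t$ and $F_c$, let $P_\Pi$ be the law under which the pairs $(Y_i(1),Y_i(0))$ are drawn independently from $\Pi$ and then randomized. The observed data have the same law for every $\Pi$, and under that law $E\bar a^2=\|a\|^2/n$. Define
\[
z_\Pi=\big(\,qE_\Pi[b\mid Y(1)],\;-pE_\Pi[b\mid Y(0)]\,\big)\in H,
\]
with versions bounded by $1/\eta$. From \eqref{eq:cov} and the definition of the inner product,
\begin{equation}\label{eq:post}
E_\Pi[Z\mid\data]=\bar z_\Pi,\qquad \ip a{z_\Pi}=pq\,E_\Pi[(a_t-a_c)b].
\end{equation}
In particular $v_\Pi=\ip x{z_\Pi}=pqE_\Pi b^2$ equals $nE_\Pi Z^2$. It is at most Neyman's bound $V=\|x\|^2$. Its minimum, denoted $v_-$, is attained by the antitone coupling, which pairs opposite quantiles.

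We call the stratum \emph{mirrored} if $v_-=0$. Equivalently,
\[
\frac{Y(1)-\mu_t}{p}\quad\text{and}\quad-\frac{Y(0)-\mu_c}{q}\quad\text{have the same distribution.}
\]

Bold symbols collect the $K$ strata, which are independent under $P_{\bs\Pi}$. We write $\ip{\bs a}{\bs a'}_d=\sum_k(d_k/n_k)\ip{a_k}{a_k'}$, with norm $\|\cdot\|_d$. The analyst chooses \emph{working couplings} $\bs\Pi^\circ$, for example the rank-preserving ones. We abbreviate $z^\circ=z_{\Pi^\circ}$ and $v^\circ=v_{\Pi^\circ}$, and define
\[
\Gain(\bs\delta)=E_{\bs\Pi^\circ}\{R(\htr,y)-R(\bs\delta,y)\}.
\]
The problem is to maximize this gain over estimators that are safe for all tables.

Below, $C$ denotes a positive constant that may change from line to line. Outside the Appendix, it depends only on $\eta$ and on the bound $L$ where one is specified.

\section{Proposed Estimators}\label{sec:est}

\subsection{Preliminaries}

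Subtracting $\bar a$ from $\hat\tau_r$ changes the mean squared error by $E_y\bar a^2-2\Cov_y(\bar a,Z)$. The first term is estimated by $\bar a^2$. The covariance is not identified, but we can estimate a lower bound on it without bias. Let $M_t,M_c$ denote sample means in the two arms, and let $\hat S_t,\hat S_c$ denote the usual unbiased sample covariances.

\begin{lemma}[Covariance Certificate]\label{lem:cert}
Let $a\in H$ be bounded by $L$, and put $\psi(u,u')=-a_t(u)x_c(u')-x_t(u)a_c(u')$. There are functions $\varphi_t,\varphi_c$, bounded by $C$, such that
\[
\varphi_t(u)+\varphi_c(u')\le\psi(u,u')\ \text{ on }[0,1]^2,\qquad \int\varphi_t\,dF_t+\int\varphi_c\,dF_c=\min_\Pi E_\Pi\psi .
\]
The statistic
\begin{equation}\label{eq:B}
B=\frac{pq}{n}\Big\{\hat S_t(a_t,x_t)+\hat S_c(a_c,x_c)+M_t\varphi_t+M_c\varphi_c+M_ta_t\,M_cx_c+M_tx_t\,M_ca_c\Big\}
\end{equation}
satisfies $|B|\le C/n$ and $E_yB\le\Cov_y(\bar a,Z)$ for every table $y$. Under the working model, $EB=n^{-1}\min_\Pi\ip a{z_\Pi}$.
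\end{lemma}
\begin{proof}
For a continuous cost on a product of compact sets, the minimal transport cost equals the maximum of the dual problem, and that maximum is attained by a pair of mutually conjugate potentials \citep[Chapter 1]{sant}. After a constant is moved from one potential to the other, both are bounded by three times the supremum norm of the cost. Apply this to the negative inner product on a square in $\mathbb R^2$, with the images of $F_t$ under $(a_t,x_t)$ and of $F_c$ under $(x_c,a_c)$. Both maps are injective, so couplings of the images correspond to couplings of $F_t$ and $F_c$. Composing the potentials with these maps gives $\varphi_t$ and $\varphi_c$.

For any functions $f_t$ and $g_c$,
\[
E_y[M_tf_t\,M_cg_c]=\frac1{n(n-1)}\sum_{i\ne j}(f_t)_i(g_c)_j=\frac1n\sum_i(f_tg_c)_i-S(f_t,g_c).
\]
Sample means and covariances within an arm are unbiased. Therefore
\[
E_yB=\frac{pq}n\Big\{S(a_t-a_c,b)+\frac1n\sum_i(\varphi_t+\varphi_c-\psi)_i\Big\}\le\Cov_y(\bar a,Z).
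\]
Under the working model the last two terms of \eqref{eq:B} have mean zero. Since $(a_t-a_c)b=a_tx_t+a_cx_c+\psi$, the final claim follows from \eqref{eq:post}.
\end{proof}

The observational study is used here only to choose the potentials. If it is wrong, the certificate is loose but still valid.

\subsection{A Certified Shrinkage Factor}

Given bounded $a_k$ with certificates $B_k$, let $A=\sum_kd_k\bar a_k^2$ and $B=\sum_kd_kB_k$. For a margin $\epsilon\ge0$, define
\begin{equation}\label{eq:est}
\bs\kappa(\bs a)=\htr-\lambda\bar{\bs a},\qquad \lambda=\min\left\{1,\ \frac{2\big(B-\epsilon(s+\sqrt{As})\big)_+}{A}\right\},
\end{equation}
with $\lambda=0$ if $A=0$. When $\bs a=\bs x$, this is a convex combination of $\htr$ and $\hto$.

\begin{theorem}[Finite-Sample Safety]\label{thm:safe}
Fix a table $y$ and $\epsilon\in(0,1]$. Suppose that each $a_k$ is bounded by $L$, that $B_k$ is a function of the data in stratum $k$ with $|B_k|\le L/n_k$, and that $E_yB\le\sum_kd_k\Cov_y(\bar a_k,Z_k)$. Then
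\[
P_y\big(|\bs\kappa(\bs a)-\bs\tau|_d>|\htr-\bs\tau|_d\big)\le3e^{-\epsilon^2K_*/C}
\]
and $R(\bs\kappa(\bs a),y)\le R(\htr,y)+Cs\,e^{-\epsilon^2K_*/C}$. With the certificates of Lemma \ref{lem:cert}, both bounds hold for every table.
\end{theorem}
\begin{proof}
Put $\Xi=B-\sum_kd_k\bar a_kZ_k$. The loss of $\bs\kappa(\bs a)$ minus that of $\htr$ is
\begin{equation}\label{eq:diff}
\lambda(\lambda A-2B+2\Xi).
\end{equation}
By the definition of $\lambda$, this is nonpositive on the event
\begin{equation}\label{eq:good}
\Xi\le\epsilon(s+\sqrt{As}).
\end{equation}

Write $\theta_k=E_y\bar a_k$ and $U_k=\bar a_k-\theta_k$. By \eqref{eq:cov} and the inequality of \citet{hoeff} for sampling without replacement, $U_k$ and $Z_k$ are centered and sub-Gaussian with variance proxy $C/n_k$. Hence $U_k^2$ and $B_k-U_kZ_k$ have subexponential norm at most $C/n_k$. Also $\sum_kd_k(B_k-U_kZ_k)$ has nonpositive mean, and $\sum_k(d_k/n_k)^2\le s^2/K_*$. Bernstein's inequality \citep[Section 2.8]{versh} gives, for a suitable constant $C_0\ge1$,
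\[
P_y\Big(\sum_kd_k(B_k-U_kZ_k)>\frac{\epsilon s}2\Big)\le e^{-\epsilon^2K_*/C},\qquad P_y\big(|\bs U|_d>C_0\sqrt s\big)\le e^{-K_*/C}.
\]
The sum $\sum_kd_k\theta_kZ_k$ is sub-Gaussian with proxy $C|\bs\theta|_d^2s/K_*$, so
\[
P_y\Big(-\sum_kd_k\theta_kZ_k>\frac{\epsilon|\bs\theta|_d\sqrt s}{2C_0}\Big)\le e^{-\epsilon^2K_*/C}.
\]
Outside these three events, $|\bs\theta|_d\le\sqrt A+C_0\sqrt s$ and
\[
\Xi=\sum_kd_k(B_k-U_kZ_k)-\sum_kd_k\theta_kZ_k\le\frac{\epsilon s}2+\frac{\epsilon\sqrt{As}}{2C_0}+\frac{\epsilon s}2 .
\]
This implies \eqref{eq:good} and proves the first bound.

We always have $\lambda^2A\le2B_+\le Cs$. The loss difference is thus at most $Cs+C\sqrt s\,|\bs Z|_d$, which has $L^2$ norm at most $Cs$. The second bound follows from the first by the Cauchy--Schwarz inequality.
\end{proof}

The same argument explains when the estimator $\bs\kappa_{1+}$ of \citet{rbob} is safe.

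\begin{corollary}\label{cor:k1}
Let every $p_k=1/2$, and compute $\bs\kappa_{1+}$ with Neyman's variance estimate.
\begin{enumerate}
\item[(a)] If $\sum_k(d_k/n_k)S_k(Y(1),Y(0))\ge0$, then $R(\bs\kappa_{1+},y)\le R(\htr,y)+Cs/\sqrt{K_*}$.
\item[(b)] For some $y$ and $\hto$, we have $R(\htr,y)=0$ and $R(\bs\kappa_{1+},y)\ge(1-C/\sqrt{K_*})\,s$.
\end{enumerate}
\end{corollary}
\begin{proof}
The estimator is \eqref{eq:est} with $\bs a=\bs x$, $\epsilon=0$, and $B_k$ equal to half of Neyman's estimate. Here $\Var_yZ_k-E_yB_k=2S_k(Y(1),Y(0))/n_k$. Under the condition in (a), the probability bound for \eqref{eq:good} therefore holds for every $\epsilon\in(0,1]$. On that event, \eqref{eq:diff} is at most $2\lambda\epsilon(s+\sqrt{As})\le C\epsilon s$. Integrate this tail bound over $\epsilon$, and use the $L^2$ bound for the remaining tail.

For (b), let $Y(1)$ take the values $0$ and $1$ equally often in each stratum, let $Y(0)=1-Y(1)$, and let $\hat\tau_{ok}=n_k^{-1/2}$. Then $\htr=\bs\tau=0$ and $A=s$, so the loss is $s\min(1,2B/s)^2$. The variable $2B$ has mean at least $s$ and standard deviation at most $Cs/\sqrt{K_*}$.
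\end{proof}

\subsection{The Optimal Shrinkage Target}

We next bound the gain of an arbitrary estimator, which may use all of the unit-level data. For a random vector $\bs\gamma$, write $\|\bs\gamma\|_2^2=E|\bs\gamma|_d^2$.

\begin{lemma}\label{lem:two}
Let $P^\circ$ and $P$ be two laws for the table that give the observed data the same distribution. Let $\bs\zeta^\circ$ and $\bs\zeta$ be the corresponding conditional means of $\bs Z$ given the data. The average gain under $P^\circ$ of any $\Delta$-safe estimator is at most
\[
\|\bs\zeta^\circ\|_2^2-\big(\|\bs\zeta-\bs\zeta^\circ\|_2-\|\bs\zeta\|_2-\sqrt{\Delta s}\,\big)_+^2 .
\]
\end{lemma}
\begin{proof}
Write the estimator as $\htr-\bs\gamma$. Its average gain is $\|\bs\zeta\|_2^2-\|\bs\gamma-\bs\zeta\|_2^2$ under $P$, and $\|\bs\zeta^\circ\|_2^2-\|\bs\gamma-\bs\zeta^\circ\|_2^2$ under $P^\circ$, with the same norm in both cases. Safety gives $\|\bs\gamma-\bs\zeta\|_2\le\|\bs\zeta\|_2+\sqrt{\Delta s}$. Now apply the triangle inequality.
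\end{proof}

Each alternative law confines the correction $\bs\gamma$ to a ball. An estimator must respect all of these balls at once, but by convexity a single one determines the optimum.

\begin{lemma}\label{lem:geo}
Let $\mathcal Z$ be a closed, bounded, convex subset of a Hilbert space, and let $z^\circ\in\mathcal Z$. Let $a^\star$ be the point nearest to $z^\circ$ in
\[
\mathcal A=\{a:\ \|a\|^2\le2\ip az\text{ for all }z\in\mathcal Z\}.
\]
Then $a^\star\in\mathcal Z$ and $\|a^\star-z^\circ\|=\max_{z\in\mathcal Z}(\|z-z^\circ\|-\|z\|)_+$.
\end{lemma}
\begin{proof}
The set $\mathcal A$ is the intersection of the closed balls with center $z$ and radius $\|z\|$. It is closed and convex and contains $0$. The triangle inequality shows that $\|a^\star-z^\circ\|\ge\|z-z^\circ\|-\|z\|$ for every $z\in\mathcal Z$. If $z^\circ\in\mathcal A$, there is nothing more to prove. If $0\in\mathcal Z$, then $a^\star=0$ and equality holds at $z=0$.

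In the remaining case, $\mathcal A=\{g\le0\}$ for the continuous convex function $g(a)=\|a\|^2-2\min_{z\in\mathcal Z}\ip az$. This function is negative at the point of $\mathcal Z$ of least norm, so the Lagrange multiplier rule applies. It gives $g(a^\star)=0$, a multiplier $\nu>0$, and a minimizer $z^\dagger$ of $\ip{a^\star}\cdot$ over $\mathcal Z$ such that
\begin{equation}\label{eq:kkt}
a^\star-z^\circ+\nu(a^\star-z^\dagger)=0 .
\end{equation}
Thus $a^\star$ lies on the segment from $z^\circ$ to $z^\dagger$. Since $g(a^\star)=0$, we have $\|a^\star-z^\dagger\|=\|z^\dagger\|$, and equality holds at $z^\dagger$.
\end{proof}

We apply this to $\mathcal Z=\{\bs z_{\bs\Pi}\}$. The set is convex because $z_\Pi$ is affine in $\Pi$. To see that it is closed, pass to a weakly convergent subsequence of couplings and use \eqref{eq:post} with continuous $a$. Hence $\bs a^\star=\bs z_{\bs\Pi^\star}$ for some couplings $\bs\Pi^\star$. Define
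\begin{equation}\label{eq:G}
G=\|\bs z^\circ\|_d^2-\max_{\bs\Pi}\big(\|\bs z_{\bs\Pi}-\bs z^\circ\|_d-\|\bs z_{\bs\Pi}\|_d\big)_+^2 .
\end{equation}
The first term is the gain available to an analyst who trusts the working model completely. The second is the cost of safety.

\begin{theorem}[Optimal Safe Gain]\label{thm:main}
The following hold for all stratum sizes, weights, observational distributions, and working couplings.
\begin{enumerate}
\item[(a)] Every $\Delta$-safe estimator has gain at most $G+Cs\sqrt\Delta$.
\item[(b)] For $K_*^{-1/2}\le\epsilon\le1$, the estimator $\bs\kappa(\bs a^\star)$ is $Ce^{-\epsilon^2K_*/C}$-safe and has gain at least $G-Cs\sqrt\epsilon$.
\item[(c)] $G=0$ if and only if every stratum is mirrored.
\end{enumerate}
In particular, as $K_*\to\infty$, the largest gain of a safe sequence is $G+o(s)$.
\end{theorem}
\begin{proof}
For (a), apply Lemma \ref{lem:two} to $P_{\bs\Pi^\circ}$ and to the maximizing $P_{\bs\Pi}$ in \eqref{eq:G}. By \eqref{eq:post}, the norms in that lemma equal those in \eqref{eq:G}, and each is at most $C\sqrt s$.

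For (b), the function $\bs a^\star$ is bounded by $1/\eta$, so Theorem \ref{thm:safe} gives safety. The estimator $\htr-\bar{\bs a}^\star$ has gain $\|\bs z^\circ\|_d^2-\|\bs a^\star-\bs z^\circ\|_d^2=G$. Its squared distance from $\bs\kappa(\bs a^\star)$ is
\begin{equation}\label{eq:gate}
(1-\lambda)^2A\le(1-\lambda)A\le(A-2B)_++2\epsilon(s+\sqrt{As}).
\end{equation}
Under the working model, Lemma \ref{lem:cert} and the fact that $\bs a^\star\in\mathcal A$ give
\[
E(A-2B)=\|\bs a^\star\|_d^2-2\min_{\bs\Pi}\ip{\bs a^\star}{\bs z_{\bs\Pi}}_d\le0 .
\]
By independence across strata, $\Var(A-2B)\le Cs^2/K_*$. The mean of \eqref{eq:gate} is therefore at most $C\epsilon s$. Since $\htr-\bar{\bs a}^\star$ has average risk at most $Cs$, the two gains differ by at most $Cs\sqrt\epsilon$.

For (c), if every stratum is mirrored then $0\in\mathcal Z$, so $G=0$. If stratum $k$ is not mirrored, take $a_k=(v_-/V)x$ in that stratum and zero elsewhere. This point belongs to $\mathcal A$ and is strictly closer to $\bs z^\circ$ than the origin is, so $G>0$.
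\end{proof}

The optimal target has a simple description. By \eqref{eq:post}, $\htr-\bar{\bs a}^\star=E_{\bs\Pi^\star}[\bs\tau\mid\data]$. This is the estimate obtained by imputing each missing potential outcome with its conditional mean under $\bs\Pi^\star$. By \eqref{eq:kkt}, $\bs\Pi^\star$ can be taken to be a mixture of the working coupling and a least favorable one.

\subsection{The Number of Strata Required}

Now fix $K$, the weights, the treated fractions, the observational distributions, and the working couplings. Let the stratum sizes grow in fixed proportions. This is the regime in which \citet{rbob} use a normal approximation. Their four-stratum condition has the following exact counterpart.

\begin{theorem}[Three Unmirrored Strata]\label{thm:three}
If at least three strata are not mirrored, there is a safe sequence with $\liminf\Gain(\bs\delta)/s>0$. If at most two strata are not mirrored, every safe sequence satisfies $E_{\bs\Pi^\circ}|\bs\delta-\htr|_d^2=o(s)$, and so has gain $o(s)$.
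\end{theorem}
\begin{proof}
See Appendix \ref{app:three}.
\end{proof}

Three strata suffice however wide the identified intervals for their variances are, provided that those intervals exclude zero. No number of mirrored strata can substitute for one of the three.

\section{Sensitivity to Confounding}\label{sec:sens}

Safety has been required under arbitrary confounding, but so far the gain has been evaluated when the observational study is accurate. We now evaluate it when the study is biased.

\subsection{Set-Up}\label{sec:local}

Let the strata have common size $n$, weight $1/K$, treated fraction $p$, observational distributions with $V>0$, and working coupling. Then $s=1/n$. Fix bounded orthonormal $e_1,\dots,e_m\in H$, which describe the ways in which the observational distributions may be wrong. Given $h\in\mathbb R^m$, the trial's outcome distributions are
\[
F_w^h(du)\ \propto\ \exp\Big(n^{-1/2}\sum_jh_je_{jw}(u)\Big)F_w(du),\qquad w\in\{t,c\}.
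\]
The bias is then of the same order as the trial's standard error. For a coupling $\Pi$, define $\Pi^h$ by drawing a pair from $\Pi$ and passing each coordinate through a maximal coupling of $F_w$ with $F_w^h$. Its marginals are the $F^h_w$, and its total variation distance from $\Pi$ is $O(|h|/\sqrt n)$.

Each stratum independently receives a vector $h$ with independent $N(0,\ell_j)$ coordinates, and its units are drawn from $(\Pi^\circ)^h$. Write $\Gain_\Lambda$ for the average gain in this model, where $\Lambda a=\sum_j\ell_j\ip a{e_j}e_j$. The difference between the mean effect under $F^h_t,F^h_c$ and $\hat\tau_o$ has asymptotic variance $\beta/n$, with $\beta=\ip x{\Lambda x}$.

\subsection{The Optimal Gain Under Bias}

Confounding changes only the norm in \eqref{eq:G}. Put $\|z\|_\Lambda^2=\ip z{(I+\Lambda)^{-1}z}$ and
\[
G_\Lambda=\|z^\circ\|_\Lambda^2-\max_\Pi\big(\|z_\Pi-z^\circ\|_\Lambda-\|z_\Pi\|_\Lambda\big)_+^2 .
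\]
In this subsection $K$ and $n$ tend to infinity at any relative rate, and the margin satisfies $\epsilon\to0$ and $\epsilon^2K\to\infty$.

\begin{theorem}[Optimal Safe Gain Under Confounding]\label{thm:bias}
Every safe sequence satisfies $\limsup n\Gain_\Lambda(\bs\delta)\le G_\Lambda$. A safe sequence of the form \eqref{eq:est} attains the limit $G_\Lambda$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bias}.
\end{proof}

An analyst may believe that $\hto$ is roughly right while doubting every other feature of the observational distributions. Then a small change to $\bs\kappa_{1+}$ is optimal, and it needs no knowledge of the size of the bias. Let $\bs\kappa_-$ be the estimator \eqref{eq:est} with $\bs a=\bs x$ and with the certificates of Lemma \ref{lem:cert} multiplied by $\omega=\min\{1,v^\circ/(2v_-)\}$. Take $\omega=1$ if $v_-=0$.

\begin{corollary}\label{cor:point}
The sequence $\bs\kappa_-$ is safe. For every $\beta\ge0$ and every $\Lambda$ with $\ip x{\Lambda x}=\beta$,
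\begin{equation}\label{eq:point}
n\Gain_\Lambda(\bs\kappa_-)\longrightarrow\frac{(v^\circ)^2-(v^\circ-2v_-)_+^2}{V+\beta}.
\end{equation}
This limit is the infimum of $G_\Lambda$ over all such $\Lambda$. Thus no safe sequence has a larger worst-case limiting gain at any value of $\beta$.
\end{corollary}
\begin{proof}
Since $\Cov_y(\bar x,Z)=\Var_yZ\ge0$, the scaled certificates remain valid, and Theorem \ref{thm:safe} applies. By the limits \eqref{eq:limits} in the Appendix, $\lambda$ tends in probability to $\lambda_0=\min(v^\circ,2v_-)/(V+\beta)$. The scaled gain therefore tends to $2\lambda_0v^\circ-\lambda_0^2(V+\beta)$, which is \eqref{eq:point}. By Theorem \ref{thm:bias}, this is at most $G_\Lambda$.

For the reverse inequality, let $z_-$ correspond to the antitone coupling. Take $e_1=x/\sqrt V$ and $\ell_1=\beta/V$. Complete $e_1$ to an orthonormal basis of the span of $x$, $z^\circ$ and $z_-$, and let the other $\ell_j$ tend to infinity. On that span, $\|z\|_\Lambda^2\to\ip xz^2/(V+\beta)$. Substituting $z_-$ into the maximum that defines $G_\Lambda$ gives the result.
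\end{proof}

The oracle shrinkage factor of \citet{rbob} has scaled gain $(v^\circ)^2/(V+\beta)$ in this model. That gain can be safely guaranteed exactly when the true variance is at most twice its identified lower bound.

\subsection{Other Designs and Other Models of Bias}

For strata of fixed size, the same formula holds for any design and any law of the bias. Let each stratum have a table in a compact cube and an assignment drawn from a known law on a finite set, independently across strata. The observation $O$ consists of the assignment and the entries that it reveals. Let the target $\tau$ be a continuous function of the table, and let the baseline estimator $\hat\tau_r$ be a continuous function of $O$. Matched pairs, cluster designs, and rerandomization within strata are examples.

Take $d_k=1/K$, and define safety with $s$ replaced by $1$. In the working model, the strata's tables are drawn independently from an arbitrary law $P^\circ$. Let $\mathcal P$ consist of the laws for one table that give $O$ the same distribution as $P^\circ$ does. For $P\in\mathcal P$, put $\zeta_P=E_P[\hat\tau_r-\tau\mid O]$. Norms below are $L^2$ norms under the common law of $O$.

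\begin{theorem}[General Designs]\label{thm:general}
As $K\to\infty$, the supremum of the limiting gains of safe sequences is
\[
\|\zeta_{P^\circ}\|^2-\sup_{P\in\mathcal P}\big(\|\zeta_P-\zeta_{P^\circ}\|-\|\zeta_P\|\big)_+^2 .
\]
It can be approached arbitrarily closely with a tolerance that is exponentially small in $K$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:two} gives the upper bound. Let $\mathcal Z$ be the closure of the convex set $\{\zeta_P:P\in\mathcal P\}$. If $0\in\mathcal Z$, the stated value is zero and the baseline attains it. Otherwise, move the point $a^\star$ of Lemma \ref{lem:geo} slightly toward the point of $\mathcal Z$ of least norm, and approximate the result by a continuous function $\gamma$ of $O$. Then $\hat\tau_r-\gamma$ has nearly the stated gain, and $\inf_{P\in\mathcal P}E_P[\gamma Z]>\|\gamma\|^2/2$.

Let $f$ range over continuous functions of $O$. The set of all laws on the cube is convex and weakly compact, so the minimax theorem \citep{sion} gives
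\[
\inf_{P\in\mathcal P}E_P[\gamma Z]=\inf_{P}\sup_f\{E_P[\gamma Z-f]+E_{P^\circ}f\}=\sup_f\Big\{\min_yE_y[\gamma Z-f]+E_{P^\circ}f\Big\}.
\]
After adding a constant to a nearly optimal $f$, we have $E_yf\le E_y[\gamma Z]$ for every table, and $E_{P^\circ}[2f-\gamma^2]=2\epsilon$ for some $\epsilon>0$.

Subtract $\gamma(O_k)$ in every stratum if $K^{-1}\sum_k\{2f(O_k)-\gamma(O_k)^2\}\ge\epsilon$, and otherwise keep the baseline. The loss can increase only if $K^{-1}\sum_k\{f(O_k)-\gamma(O_k)Z_k\}>\epsilon/2$. The summands are independent and bounded, with nonpositive means. By Hoeffding's inequality this event has exponentially small probability, uniformly over tables, and the loss is bounded. Under the working model the correction is applied with probability tending to one.
\end{proof}

\section{Examples}\label{sec:ex}

Return to the setting of Theorem \ref{thm:main}. Suppose that the trial is balanced, that all the distributions $F_{kt}$ and $F_{kc}$ are translates of one nondegenerate law $F$, and that the working model has constant effects within strata. Under that model $\hto=\bs\tau$, so an estimator with no safety requirement could have zero risk.

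Let $r\in[-1,0)$ be the smallest possible correlation between two variables with law $F$. Let $\varrho=1-G/(Vs)$ be the optimal ratio of a safe estimator's risk to the trial's risk.

\begin{corollary}\label{cor:ex}
In this setting,
\[
1-\sqrt{1-r^2}\ \le\ \varrho\ \le\ r^2 .
\]
If $F$ is symmetric, then $\varrho=1$. If $F$ is Bernoulli with mean $\pi\le1/2$, then $\varrho=r^2=\{\pi/(1-\pi)\}^2$. If $F$ is continuous and not symmetric, then $\varrho<r^2$.
\end{corollary}
\begin{proof}
Here $\bs z^\circ=\bs x$ and $v_-=V(1+r)/2$. The point $(1+r)\bs x$ lies in $\mathcal A$, which gives the upper bound. For the antitone couplings, Jensen's inequality gives $\|\bs z_-\|_d^2\le v_-s$, and
\[
\|\bs z_--\bs x\|_d^2=\|\bs z_-\|_d^2+(V-2v_-)s .
\]
Hence $\|\bs z_--\bs x\|_d-\|\bs z_-\|_d\ge\sqrt s\,(\sqrt{V-v_-}-\sqrt{v_-})$. Squaring gives the lower bound.

Symmetry of $F$ is equivalent to $r=-1$. For binary outcomes $r=-\pi/(1-\pi)$ and all conditional means are linear. Thus $\bs z_-=(1+r)\bs x/2$, and substitution into \eqref{eq:G} gives $\varrho\ge r^2$.

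Finally, suppose that $F$ is continuous and not symmetric, and that $\varrho=r^2$. Then $\bs a^\star=(1+r)\bs x$. By \eqref{eq:kkt}, some minimizer of $\ip{\bs x}{\bs z_{\bs\Pi}}_d$ is a multiple of $\bs x$. The antitone coupling is the unique minimizer of covariance, and under it $Y(0)$ is a function of $Y(1)$. That function must then be linear, so $r=-1$, a contradiction.
\end{proof}

For binary outcomes, the largest fraction of the risk that can be safely removed is as follows.
\begin{center}
\begin{tabular}{lcccccc}
\hline
Event rate & $0.05$ & $0.10$ & $0.25$ & $1/3$ & $0.40$ & $0.50$\\
Fraction removed & $0.997$ & $0.988$ & $0.889$ & $0.750$ & $0.556$ & $0$\\
\hline
\end{tabular}
\end{center}
For continuous skewed outcomes, the best safe common shrinkage factor toward $\hto$ gives the ratio $r^2$. Shrinking toward the imputation estimate is therefore strictly better.

Lemma \ref{lem:two} does not use boundedness. The negative result for symmetric laws thus also covers normal outcomes, when safety is required over all real-valued tables. Unequal allocation changes the conclusion. For a symmetric $F$ on $[0,1]$ and constant effects, $v_-=(p-q)^2V$ and $v^\circ=V$. By \eqref{eq:point}, a trial with two-to-one allocation safely retains $32/81$ of the oracle gain, whereas a balanced trial retains none.

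\section{Conclusion}\label{sec:conc}

In the randomization framework, a discrepancy between a trial and an observational study has two explanations that the data may be unable to separate. The trial may be noisy, or it may be precise because its potential outcomes are negatively associated while the observational study is biased. The marginal outcome distributions limit how far the second explanation can go. Formula \eqref{eq:G} converts that limit into the optimal safe gain, and the estimator \eqref{eq:est} attains it with a finite-sample guarantee.

The results concern the average effects of the trial's own units. If the target is instead a superpopulation from which those units were sampled at random, the variance is identified and this obstruction disappears. The safety guarantees require bounded outcomes, and optimality refers to average risk under a working model.

Several questions remain. We have not optimized the constants in Theorem \ref{thm:safe} or studied the choice of margin numerically. Theorem \ref{thm:three} says when a fixed number of strata permits improvement, but not how large the improvement can be. For the designs covered by Theorem \ref{thm:general}, it would be useful to have certificates as explicit as \eqref{eq:B}.

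\appendix
\section*{Appendix}

Constants in this appendix may depend on all quantities that are held fixed in the limit.

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

We first approximate the conditional mean of the trial's error in the model of Section \ref{sec:local}. The lemma is stated for several strata at once because Appendix \ref{app:three} also uses it.

\begin{lemma}\label{lem:local}
Consider a fixed number of strata whose sizes tend to infinity. Attach each of the bounded functions $e_1,\dots,e_m$ to one stratum, so that those attached to the same stratum are orthonormal. Let $h\in\mathbb R^m$ have a centered Gaussian law or a compactly supported law. Given $h$, draw the strata independently from $\Pi_k^h$, tilting each by the functions attached to it.

Let $T_j=\sqrt n\,\bar e_j$, computed in the stratum of $e_j$. Let $\hat h(u)$ be the posterior mean of $h$ given an observation $u$ from $N(h,I)$. In each stratum the following hold, with sums over the indices attached to that stratum.
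\begin{enumerate}
\item[(a)] For bounded $a\in H$, the statistic $\sqrt n\,\bar a$ has bounded fourth moment. These statistics converge jointly in law to $\xi(a)+\sum_jh_j\ip a{e_j}$. Here $\xi$ is a centered Gaussian process with covariance $\ip\cdot\cdot$, independent of $h$ and across strata.
\item[(b)] $\sqrt n\,E[Z\mid\data]=\sqrt n\,\bar z_\Pi-\sum_j\ip{z_\Pi}{e_j}\hat h_j(T)+o_{L^2}(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along a bounded exponential tilt, the mean of a bounded function has bounded first and second derivatives. Hence $\sqrt n\,E[\bar a\mid h]$ is $O(|h|)$ and
\begin{equation}\label{eq:drift}
\sqrt n\,E[\bar a\mid h]=\sum_jh_j\ip a{e_j}+O(|h|^2/\sqrt n).
\end{equation}
Given $h$ and the assignment, $\bar a$ is an average of independent bounded variables whose laws converge in total variation to the untilted ones. The central limit theorem and the usual fourth moment bound give (a).

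For (b), let $\rho_t^h=E_{\Pi^h}[b\mid Y(1)]$ and $\rho_c^h=E_{\Pi^h}[b\mid Y(0)]$, with $\rho_w$ the same functions at $h=0$. Since $b$ is bounded, the signed measures $\rho_w^h\,dF_w^h$ and $\rho_w\,dF_w$ differ by $O(|h|/\sqrt n)$ in total variation. So do $F_w^h$ and $F_w$. It follows that
\[
\int(\rho_w^h-\rho_w)^2\,dF_w^h\le C\int|\rho_w^h-\rho_w|\,dF_w^h\le C|h|/\sqrt n .
\]
By \eqref{eq:cov}, $E[Z\mid\data,h]$ is the statistic built from the pair $(q\rho_t^h,-p\rho_c^h)$, and its mean given $h$ is zero. Its difference from $\bar z_\Pi-E[\bar z_\Pi\mid h]$ is thus a centered average with second moment $O(n^{-3/2})$. Use \eqref{eq:drift} and condition on the data to obtain
\[
\sqrt n\,E[Z\mid\data]=\sqrt n\,\bar z_\Pi-\sum_j\ip{z_\Pi}{e_j}E[h_j\mid\data]+o_{L^2}(1).
\]

The likelihood of the data relative to $h=0$ is
\begin{equation}\label{eq:lik}
\exp\{h\cdot T-\Psi_n(h)\},\qquad 0\le\Psi_n(h)\le C|h|^2,\qquad\Psi_n(h)\to|h|^2/2,
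\end{equation}
where $\Psi_n$ is the sum over units of the log normalizing constants. The two bounds follow from Jensen's inequality and Hoeffding's lemma. Thus $E[h\mid\data]=\hat h_n(T)$, and $\hat h_n\to\hat h$ locally uniformly by dominated convergence. Since $T$ is tight, $\hat h_n(T)-\hat h(T)\to0$ in probability. Both terms are bounded in $L^4$: the first is a conditional mean of $h$, and $\hat h$ is linear or bounded. The convergence therefore holds in $L^2$.
\end{proof}

For the Gaussian law in Theorem \ref{thm:bias}, $\hat h_j(u)=\ell_ju_j/(1+\ell_j)$. By Lemma \ref{lem:local}, $E[Z\mid\data]$ agrees with the statistic built from $(I+\Lambda)^{-1}z_\Pi$ up to $o_{L^2}(n^{-1/2})$. The lemma also gives $nE[\bar a\,\bar a']\to\ip a{(I+\Lambda)a'}$ for bounded $a,a'$.

The models built from $\Pi^\circ$ and from any other coupling $\Pi$ give the data the same law. After multiplication by $\sqrt n$, the three norms in Lemma \ref{lem:two} converge to $\|z^\circ\|_\Lambda$, $\|z_\Pi-z^\circ\|_\Lambda$ and $\|z_\Pi\|_\Lambda$. Maximizing over $\Pi$ proves the upper bound.

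For attainment, use the same bounded $a$ in every stratum. The variables $n\bar a_k^2$ and $nB_k$ have bounded variances and are independent across strata. The tilted distributions converge in total variation to the untilted ones. Consequently
\begin{equation}\label{eq:limits}
nA\to\ip a{(I+\Lambda)a},\qquad nB\to\min_\Pi\ip a{z_\Pi},\qquad nE[\bar a_kZ_k]\to\ip a{z^\circ},
\end{equation}
where the first two limits hold in $L^2$.

The norm $\|\cdot\|_\Lambda$ is a Hilbert norm equivalent to the original one. Let $z^\star$ be the nearest point given by Lemma \ref{lem:geo} in this norm, and take $a=(I+\Lambda)^{-1}z^\star$. This function is bounded because $z^\star$ and the $e_j$ are. By \eqref{eq:limits}, the scaled gain of $\htr-\bar{\bs a}$ tends to $\|z^\circ\|_\Lambda^2-\|z^\star-z^\circ\|_\Lambda^2=G_\Lambda$. The limit of $n(A-2B)$ is nonpositive because $z^\star\in\mathcal A$. By \eqref{eq:gate}, $\bs\kappa(\bs a)$ has the same limiting gain, and it is safe by Theorem \ref{thm:safe}. \qed

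\section{Proof of Theorem \ref{thm:three}}\label{app:three}

Sufficiency requires a correction that works for every variance in a given interval. \citet{brown75} studied the related problem in which the loss weights are incompletely specified.

\begin{lemma}\label{lem:field}
Let $w_1,w_2,w_3>0$ and $0<v_{\min}\le v_{\max}$. There is a bounded continuous $g:\mathbb R^3\to\mathbb R^3$, vanishing at infinity and with $g_k$ uniformly Lipschitz in its $k$th argument, such that
\[
\sum_kw_k\big(2v_k\,\partial_kg_k-g_k^2\big)>0
\]
almost everywhere, for all $v_1,v_2,v_3\in[v_{\min},v_{\max}]$.
\end{lemma}
\begin{proof}
For $u\in\mathbb R^3$, put $r_k=(1+u_k^2)^{1/2}$, $r_*=\min_kr_k$, and $D=(r_1r_2r_3)^{-3/5}$. Let $\chi(t)=\min\{1,(2-t)_+\}$. For $N\ge2$, define
\[
t_k=\frac{r_k}{N\min_{l\ne k}r_l},\qquad f_k(u)=u_k\,r_k^{-1/5}D\,\chi(t_k).
\]
Differentiation gives
\[
\partial_kf_k=r_k^{-1/5}D\left\{\Big(1-\frac{4u_k^2}{5r_k^2}\Big)\chi(t_k)+\frac{u_k^2}{r_k^2}\,t_k\chi'(t_k)\right\},
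\]
which is bounded. Write $J=r_*^{-1/5}D$. For an index with $r_k=r_*$, we have $t_k<1$ and so $\partial_kf_k\ge J/5$. For any other index, the negative term is present only if $1<t_k<2$. In that case $r_k\ge Nr_*$, so $\partial_kf_k\ge-2N^{-1/5}J$. For large $N$ there is therefore $c>0$ with $\sum_kw_kv_k\partial_kf_k\ge cJ$ for all the allowed $v_k$.

If $f_k\ne0$, then $r_k\le2Nr_*$. Since $D\le r_*^{-9/5}$,
\[
f_k^2\le r_k^{8/5}D^2\le(2N)^{8/5}J .
\]
The function $J$ is positive and bounded, and it vanishes at infinity. A sufficiently small positive multiple of $f$ has all the stated properties.
\end{proof}

\paragraph{Sufficiency.} Suppose that strata $1,2,3$ are not mirrored, with lower variance bounds $v_{k-}>0$. The numbers $w_k=d_k/(n_ks)$ are fixed. Apply Lemma \ref{lem:field} with $v_{\min}=\min_{k\le3}v_{k-}/2$, and with $v_{\max}$ an upper bound on $n_k\Var_yZ_k$ over all tables and sizes. Let $B_k$ be the certificate for $a=x$, and put
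\[
X_k=\sqrt{n_k}\,(\hat\tau_{rk}-\hat\tau_{ok}),\qquad\alpha=\prod_{k=1}^3\min\Big\{1,\Big(\frac{2n_kB_k}{v_{k-}}-1\Big)_+\Big\}.
\]
Define $\delta_k=\hat\tau_{rk}-\alpha g_k(X)/\sqrt{n_k}$ for $k\le3$, and leave the other strata unchanged. The excess risk divided by $s$ is
\begin{equation}\label{eq:excess}
\sum_{k=1}^3w_kE\big[\alpha^2g_k(X)^2-2\alpha g_k(X)\sqrt{n_k}\,Z_k\big].
\end{equation}

Take any sequence of tables. Pass to a subsequence on which $n_k\Var_yZ_k\to v_k$, $n_kE_yB_k$ converges, and $E_yX_k$ converges in $[-\infty,\infty]$. Each $n_kB_k$ is a polynomial with bounded coefficients in finitely many sample means of bounded variables, so its variance tends to zero. Hence $\alpha$ tends in probability to a constant $\alpha_0\in[0,1]$.

If $\alpha_0=0$ or some $E_yX_k$ diverges, then $\alpha g(X)\to0$ in $L^2$ and \eqref{eq:excess} tends to zero. Otherwise Lemma \ref{lem:cert} gives $v_k\ge v_{k-}/2$. A sample mean from a bounded finite population is asymptotically normal when the population variance is bounded away from zero and the sampling fraction is fixed \citep{liding}. Thus $X$ converges to a normal vector with independent coordinates and variances $v_k$. The integrands in \eqref{eq:excess} are bounded in $L^2$. By Stein's identity \citep{stein}, the limit of \eqref{eq:excess} is
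\[
\sum_kw_kE\big[\alpha_0^2g_k^2-2\alpha_0v_k\partial_kg_k\big]\le0 .
\]
Since the sequence of tables was arbitrary, the estimators are safe.

Under the working model, $\alpha\to1$ in probability. The pairs $(X_k,\sqrt{n_k}Z_k)$ are independent and asymptotically normal, with covariance $v_k^\circ\in[v_{\min},v_{\max}]$. Stein's identity shows that the scaled gain tends to $\sum_kw_kE[2v_k^\circ\partial_kg_k-g_k^2]>0$.

\paragraph{Necessity.} We use the method of \citet{blyth}, in the form given by \citet{brown71}. Let $m\le2$ strata be unmirrored, and write a safe sequence as $\htr-\bs\gamma$.

In each mirrored stratum, draw the units from the antitone coupling, so that $Z_k=0$. In each unmirrored stratum, $z_k^\circ\ne0$ because $\ip{x_k}{z_k^\circ}\ge v_{k-}>0$. There we use the working coupling, tilted along $e_k=z_k^\circ/\|z_k^\circ\|$ with parameter $h_k$. At $h=0$ the data have the same law as under the working model. For any law of $h$, the proof of Lemma \ref{lem:two} gives
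\begin{equation}\label{eq:small}
\|\bs\gamma\|_2\le2\|\bs\zeta\|_2+o(\sqrt s).
\end{equation}
If $m=0$, then $\bs\zeta=0$ and we are done.

Otherwise fix $\iota>0$. Since $m\le2$, there is a compactly supported Lipschitz function $f$ on $\mathbb R^m$ that equals one on the unit ball and has $\int|\nabla f|^2\le\iota$. One may take $f(h)=\min\{1,(1-\log|h|/\log N)_+\}$ with $N$ large. Give $h$ the density $f^2/\int f^2$. By Lemma \ref{lem:local},
\[
\sqrt{n_k}\,\zeta_k=\|z_k^\circ\|\{T_k-\hat h_k(T)\}+o_{L^2}(1)
\]
in the unmirrored strata. The function $\hat h(u)-u$ is the score of the limiting density of $T$. Hence $E|T-\hat h(T)|^2$ tends to the Fisher information of that density. Convolution does not increase Fisher information, so this limit is at most $4\iota/\int f^2$. Squaring \eqref{eq:small} and multiplying by $\int f^2$ gives
\[
\limsup\ \frac1s\int_{|h|\le1}E_h|\bs\gamma|_d^2\,dh\le C\iota ,
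\]
where $C$ does not depend on $\iota$. Neither does the left side, so it is zero.

Finally, by \eqref{eq:lik} and Jensen's inequality, the integral of the likelihood ratio over the unit ball is bounded below by a positive constant, for all data. Therefore $E_{h=0}|\bs\gamma|_d^2=o(s)$. The statement about the gain follows from the Cauchy--Schwarz inequality. \qed

\end{document}
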